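# A Critical Discount Factor for Learning Without State-Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Jaakkola and Jordan showed that TD(0) and Q-learning converge when applied to the observations of a finite partially observable Markovian decision process (POMDP). We extend their result to arbitrary hidden state spaces, countably many observations and unbounded payoffs, with no mixing condition, and we find where the extension ends. Each learning-rate schedule has a critical discount factor, given by a scalar recursion. Below it, the time-averaged error of Q-learning vanishes in every stationary ergodic POMDP, and with rates of order $1/n$ every table entry converges with probability one. Above it, there is an ergodic POMDP in which one fixed entry is unbounded with probability one. For rates $1/n$, action probabilities at least $\beta$, and payoffs with a finite moment of order $p\ge2$, the critical value is $\beta^{1/p}(1-1/p)$.

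## 1 INTRODUCTION

An agent that cannot sense the state of its environment can still run a reinforcement learning algorithm on what it does sense. Singh, Jaakkola and Jordan (1994, Theorems 1 and 2) determined the outcome for TD(0) and Q-learning under a fixed learning policy. Both converge to the solution of a Bellman equation in which the hidden state is averaged out.

That result concerns a finite table. Many sensors report quantities with no natural ceiling, such as queue lengths or elapsed times, and the payoffs are often unbounded too. The agent then keeps meeting observations for which its estimates are poor, and it copies these estimates into entries it has already learned. The usual maximum-norm argument gives no control, because the largest error in the table can be infinite at all times.

We show that the fate of these errors is decided by an inequality of Hardy's type. We compute the resulting critical discount factor, prove convergence below it, and construct a divergent POMDP for every discount factor above it. For example, payoffs of finite variance guarantee convergence of TD(0) with rates $1/n$ when $\gamma<1/2$, and fail to guarantee it when $\gamma>1/2$.

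## 2 PREVIOUS APPROACHES

The theorem of Singh *et al.* has been extended to finite observation windows (Kara and Yüksel, 2023), periodic policies (Sinha *et al.*, 2024), and other non-Markovian environments (Majeed and Hutter, 2018; Chandak *et al.*, 2024). The closest result is Theorem 2.1 of Kara and Yüksel (2024). It proves convergence with rates $1/(n+1)$ whenever the empirical payoffs and transition frequencies converge. It does not require stationarity, but the table must be finite.

Infinite observation spaces have mostly been handled by function approximation. Kara (2026) treats non-Markovian data with finitely many features, under boundedness and mixing conditions. Haque and Maguluri (2024) allow unbounded states and payoffs in TD learning, with Markovian data and finitely many features. Ayesta *et al.* (2025) show that Q-learning can fail to stabilize an infinite-state system. Our failure is of a different kind, since our data are stationary whatever the agent learns. Rates $1/n$ are known to be slow for large $\gamma$ (Szepesvári, 1997), but a finite table still converges. We know of no earlier sharp convergence threshold for an infinite table.

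Several of our tools are borrowed. Splitting the error into a noise part and a contracting part is standard (Jaakkola *et al.*, 1994; Kara and Yüksel, 2024). Our potential function is modeled on Elliott's (1926) proof of Hardy's inequality, and the constant $cp/(cp-1)$ is that of Cartlidge's (1978) inequality for weighted means. We also use Kolmogorov's truncation argument, the tensor-power trick, and a comparison of powers of the iterates like that in Peng (2026).

## 3 PROBLEM FORMULATION

At time $t$ the agent receives an observation $X_t$ from a countable set, takes an action $A_t$ from a finite set, and receives a payoff $R_t$. The hidden state space is arbitrary. Write $Z_t=(X_t,A_t)$, and let $\mathcal F_t$ be generated by $X_0,A_0,R_0,\dots,X_t$. Fix $1\le p<\infty$, $0<\beta\le1$ and $0<\gamma<1$, and put $\rho=1/\beta$.

**Assumption 1:** Under the learning policy, $(X_t,A_t,R_t)$ is stationary and ergodic, $E|R_0|^p<\infty$, and $P(A_t=a\mid\mathcal F_t)\ge\beta$ for every action $a$.

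We discard observations of probability zero, so $\mu(z)=P(Z_0=z)$ is positive for every pair $z$. Our probability-one conclusions pass to any law that is absolutely continuous with respect to the stationary one. In particular, a countable, irreducible, positive recurrent hidden chain may start in any state.

Q-learning starts from a fixed bounded table $Q_0$. With $V_t(x)=\max_aQ_t(x,a)$, it changes one entry per step:

$$Q_{t+1}(Z_t)=(1-\alpha_n)Q_t(Z_t)+\alpha_n\big(R_t+\gamma V_t(X_{t+1})\big).\tag{1}$$

Here $n$ counts the visits to $Z_t$ up to and including time $t$.

**Assumption 2:** $1\ge\alpha_1\ge\alpha_2\ge\cdots$, $\ \alpha_2<1$, $\ \alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

The candidate limit solves

$$\bar Q(z)=E\big[R_0+\gamma\bar V(X_1)\mid Z_0=z\big],\qquad \bar V(x)=\max_a\bar Q(x,a).\tag{2}$$

In a finite POMDP this is Equation 4 of Singh *et al.*

**Fact 1:** If $\gamma<\beta^{1/p}$, Equation 2 has exactly one solution in $L^p(\mu)$.

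**Proof:** Every table $Q$ satisfies

$$E\max_a|Q(X_0,a)|^p\le\rho\,E|Q(Z_0)|^p.\tag{3}$$

By stationarity and Jensen's inequality, the right side of (2) is therefore a contraction of $L^p(\mu)$ with modulus at most $\gamma\rho^{1/p}$. □

### 3.1 THE CRITICAL DISCOUNT FACTOR

For a trial discount factor $g\in(0,1)$, put $\kappa_0=0$ and $\kappa_1=(\alpha_1g)^{-p}-\rho$. For $n\ge2$, as long as $\kappa_{n-1}\ge0$, let $\kappa_n=\min(\kappa_n',\kappa_n'')$, where

$$\begin{aligned}\kappa_n'&=\min\big\{\kappa_{n-1}y^p+w^p:\ y,w\ge0,\ (1-\alpha_n)y+\alpha_ngw=1\big\}-\rho,\\ \kappa_n''&=\kappa_{n-1}(1-\alpha_n+\alpha_ng)^{-p}-(\rho-1).\end{aligned}\tag{4}$$

Call $g$ *safe* if no $\kappa_n$ is negative. The *critical discount factor* $\gamma^*=\gamma^*(p,\beta,\alpha)$ is the supremum of the safe values, or zero if there are none.

One can think of $\kappa_n$ as the least net cost of leaving a unit error in an entry after $n$ updates. Importing an error $w$ from another entry costs $w^p$. In return, the new value can be read about $\rho$ times before it is overwritten. The second line of (4) describes a step at which the observation repeats and the entry reads itself. This imports nothing but uses up one reading.

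**Fact 2:** Let $g$ be safe. For $y,w\ge0$, with $y=0$ if $n=1$,

$$(\kappa_n+\rho)\big((1-\alpha_n)y+\alpha_ngw\big)^p\le\kappa_{n-1}y^p+w^p,\tag{5}$$

$$(\kappa_n+\rho-1)\big((1-\alpha_n+\alpha_ng)y\big)^p\le\kappa_{n-1}y^p.\tag{6}$$

Also $\kappa_n\ge\sigma:=(1-\alpha_2)^p$ for $n\ge1$, and $g\le\beta^{1/p}$. If $n\alpha_n\to c\in(1/p,\infty)$, then $g\le\beta^{1/p}(1-1/(cp))$.

**Proof:** Inequalities (5) and (6) follow from the definition by scaling. Taking $w=0$ in $\kappa'_{n+1}\ge0$ gives $\kappa_n\ge\rho(1-\alpha_{n+1})^p\ge\sigma$.

Let $y_0=0$ and $y_n=(1-\alpha_n)y_{n-1}+\alpha_ngw_n$. Summing (5) gives the Hardy-type inequality

$$\rho\sum_{n\le N}y_n^p\le\sum_{n\le N}w_n^p.\tag{7}$$

If $w_n=1$ then $y_n\to g$, so $\rho g^p\le1$. If $n\alpha_n\to c$, take $w_n=n^{-1/p}$. Then $v_n=n^{1/p}y_n$ satisfies

$$v_n=\Big(1-\frac{c-1/p+o(1)}n\Big)v_{n-1}+\frac{gc+o(1)}n,$$

so $v_n\to gc/(c-1/p)$. Since $\sum w_n^p$ diverges, (7) forces this limit to be at most $\beta^{1/p}$. □

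**Fact 3:** Let $p\ge2$. If $\alpha_n=1/n$, then $\gamma^*=\beta^{1/p}(1-1/p)$. If instead $c>1/p$, $\ 1/\alpha_1\ge1+\max(c,1/c)$, and $1/\alpha_{n+1}-1/\alpha_n\le1/c$ for all $n$, then

$$\gamma^*\ge\beta^{1/p}\Big(1-\frac1{cp}\Big),$$

with equality when $n\alpha_n\to c$.

**Proof:** Fact 2 gives the upper bounds. Appendix C shows that the stated values are safe. □

The second case includes $\alpha_n=1/(n+1)$, and $\alpha_n=c/(n+n_0)$ for large $n_0$.

## 4 EVALUATING A FIXED POLICY

When a policy is only being evaluated, its actions can be treated as part of the environment. TD(0) is then Equation 1 with a single action, so $\beta=1$.

### 4.1 WHEN DOES TD(0) CONVERGE?

**Theorem 1:** Let $\alpha_n=1/n$ and $p\ge2$. Consider POMDPs with countably many observations in which $(X_t,R_t)$ is stationary and ergodic and $E|R_0|^p<\infty$. Each has a unique $L^p$ solution of $\bar V(x)=E[R_0+\gamma\bar V(X_1)\mid X_0=x]$.

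(a) If $p>1/(1-\gamma)$, then in every such POMDP, $V_t(x)\to\bar V(x)$ for all $x$ with probability one.

(b) If $p<1/(1-\gamma)$, then some such POMDP has an observation $o$ at which TD(0), started from zero, satisfies $\limsup_tV_t(o)=\infty$ with probability one.

**Proof:** Fact 1 gives the solution, and Fact 3 gives $\gamma^*=1-1/p$. Apply Theorems 2 and 3 below. □

Thus the number of moments that TD(0) needs is the effective horizon $1/(1-\gamma)$, once that horizon exceeds two.

## 5 LEARNING ACTION VALUES

### 5.1 WHEN DOES Q-LEARNING CONVERGE?

**Theorem 2:** Under Assumptions 1 and 2, let $\gamma<\gamma^*$. Then Equation 2 has a unique solution $\bar Q\in L^p(\mu)$, and the following hold with probability one.

(a) $\displaystyle\frac1T\sum_{t<T}\max_a|Q_t(X_t,a)-\bar Q(X_t,a)|^p\to0$.

(b) If also $\sup_nn\alpha_n<\infty$, then $Q_t(z)\to\bar Q(z)$ for every pair $z$.

**Proof:** Facts 1 and 2 give existence and uniqueness. For convergence, we weight the $p$th power of the error in each entry by $\kappa_n$, where $n$ is its visit count. The sum of these terms is a potential that bounds the errors read from the table in terms of the errors fed into it. Appendix A proves this bound and derives (a) and (b). □

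For $\alpha_n=1/n$, Fact 3 shows that $\gamma^*\to1$ as $p\to\infty$. Hence, if the payoffs have moments of all orders, the conclusion of Singh *et al.* holds for every $\gamma<1$, with neither the states nor the observations finite.

### 5.2 WHEN DOES Q-LEARNING DIVERGE?

**Theorem 3:** Under Assumption 2, let $\gamma>\gamma^*$ and $Q_0=0$. Let the actions be drawn independently from a fixed distribution whose smallest probability is $\beta$. There is a POMDP with countably many states, satisfying Assumption 1, and an observation $o$, such that with probability one

$$\limsup_{t\to\infty}V_t(o)=\infty\qquad\text{and}\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}V_t(X_t)=\infty.$$

Its observations are functions of the state, and its payoffs are nonnegative functions of the state and action.

**Proof:** Since $\gamma$ is not safe, some finite sequence of updates makes an entry export more error, in $p$th power, than it imports. We connect many layers of such entries so that their gains multiply, and let the environment run ever larger copies of this arrangement ever more rarely. Appendix B gives the construction. □

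Both conclusions of Theorem 2 therefore fail above $\gamma^*$. For $\gamma^*<\gamma<\beta^{1/p}$ they fail even though Equation 2 has a unique $L^p$ solution.

The same threshold can be seen in finite POMDPs, if one asks for a bound that does not depend on their size.

**Fact 4:** Let $Q_0=0$, with actions as in Theorem 3. If $\gamma<\gamma^*$, there is a constant $C$ such that

$$E\sum_{t=1}^T|V_t(X_t)|^p\le C\,E\sum_{t<T}|R_t|^p$$

for all $T$, all finite POMDPs and all starting states. If $\gamma>\gamma^*$, there is no such constant.

**Proof:** For the first claim, assume the right side is finite and take expectations in Lemma 2 with $f_t=|R_t|$. For the second, use one episode from Appendix B.3 followed by zero payoffs. The expectation on the right is $o(T)$, while the left side divided by $T$ is unbounded. □

## 6 DISCUSSION

The two factors in $\beta^{1/p}(1-1/(cp))$ have separate causes. The first comes from maximization: the entry of a rare action can be read $1/\beta$ times as often as it is corrected. The second is the reciprocal of Hardy's constant, and it measures how long an average remembers its early terms.

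In an infinite table the first few learning rates never stop mattering, because new entries keep appearing. For example, let $\alpha_1=1$ and $\alpha_n=1/(n+n_0)$ for $n\ge2$, with $n_0$ a positive integer. Taking $w=(1,0,0,\dots)$ in (7) gives $\gamma^*\le2n_0^{-1/p}$. For $p\ge2$, changing $\alpha_1$ alone to $1/(1+n_0)$ raises the threshold to $\beta^{1/p}(1-1/p)$.

Some questions remain open. We have not decided the case $\gamma=\gamma^*$, and for $p<2$ we give the recursion but no closed form. Our entrywise result requires rates of order $1/n$, whereas Singh *et al.* allow other non-increasing, square-summable rates in finite POMDPs. For larger rates we prove only Theorem 2(a). Finally, our divergent example uses hidden state, so the threshold for fully observed processes may be higher.

## 7 CONCLUSION

The limit identified by Singh, Jaakkola and Jordan remains the limit of Q-learning far beyond finite POMDPs. With infinitely many observations, however, the contraction property of the Bellman equation no longer ensures convergence. The discount factor must also be small enough in relation to the payoff tails, the exploration and the learning rates, and Equation 4 locates the dividing value exactly.

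## A Convergence below the threshold

Fix a safe $g>\gamma$.

### A.1 Averaging in one entry

**Lemma 1:** Let $y_n=(1-\alpha_n)y_{n-1}+\alpha_nc_n$ and $S_n=c_1+\dots+c_n$. Then $y_n\to0$ if $S_n$ is bounded, or if $S_n=o(n)$ and $\sup n\alpha_n<\infty$.

**Proof:** Put $P_{n,k}=\prod_{j=k+1}^n(1-\alpha_j)$. Induction gives

$$y_n=P_{n,0}y_0+\alpha_{n+1}S_n-\sum_{k\le n}P_{n,k}\alpha_k^2S_{k-1}+\sum_{k\le n}P_{n,k}(\alpha_k-\alpha_{k+1})S_k.$$

We have $P_{n,k}\to0$ for fixed $k$, and $\sum_kP_{n,k}\alpha_k\le1$. In both cases $\alpha_kS_{k-1}\to0$, so the first three terms tend to zero. If $S_n$ is bounded, the last term tends to zero by dominated convergence.

In the other case, applying the identity to $y_n=c_n=1$ shows that

$$\sum_{k\le n}P_{n,k}(\alpha_k-\alpha_{k+1})k\le1+\sup_kk\alpha_k.$$

Since $S_k/k\to0$, the last term again tends to zero. □

### A.2 Propagation through the table

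Let $f_t\ge0$ be $\mathcal F_{t+1}$-measurable. Define tables $U_t=U_t[f]$ by Equation 1 with $U_0=0$ and payoffs $f_t$. Put

$$m_t=\max_aU_t(X_t,a),\qquad u_t=\max_aU_t(X_{t+1},a),$$

$$\xi_t=\sum_aP(A_t=a\mid\mathcal F_t)\,U_t(X_t,a)^p-U_t(Z_t)^p.$$

Then $\xi_t$ has conditional mean zero, and $|\xi_t|\le m_t^p$, which is $\mathcal F_t$-measurable. The next lemma does not use stationarity.

**Lemma 2:** We have $u_t\le m_{t+1}/\gamma$. There are constants $C_1,C_2$, depending only on $p,\beta,\gamma,g,\alpha_2$, such that

$$\sum_{t=1}^Tm_t^p\le C_1\sum_{t<T}f_t^p+C_2\sum_{t=1}^T\xi_t.$$

**Proof:** Let $\Phi_t=\sum_z\kappa_{N_t(z)}U_t(z)^p$, where $N_t(z)$ counts visits before time $t$. Set

$$\lambda=\gamma/g,\qquad\theta=\frac{\lambda(1+\sigma)}{\sigma+\lambda}\in[\lambda,1).$$

At time $t$, let $n$ be the current visit number, and write $y=U_t(Z_t)$, $y'=U_{t+1}(Z_t)$, $b=\kappa_n+\rho$ and $\hat f=f_t/(g-\gamma)$. We claim that

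$$\Phi_{t+1}-\Phi_t+\rho y'^p=by'^p-\kappa_{n-1}y^p\le\theta m_{t+1}^p+\hat f^p.\tag{8}$$

If $u_t\le m_{t+1}$, apply (5) with $w=\lambda u_t+(1-\lambda)\hat f$. Here $gw=\gamma u_t+f_t$ and $w^p\le\lambda u_t^p+\hat f^p$, which gives (8).

If $u_t>m_{t+1}$, the update has lowered the maximum at $X_{t+1}$. Thus $X_{t+1}=X_t$ and $u_t=y$. Also $m_{t+1}\ge y'\ge\gamma y$, which proves the first assertion of the lemma. Write $y'=\lambda y_1+(1-\lambda)y_2$, where

$$y_1=(1-\alpha_n+\alpha_ng)y,\qquad y_2=(1-\alpha_n)y+\alpha_ng\hat f.$$

With $B=\kappa_{n-1}y^p+\hat f^p$, inequalities (6) and (5) give $(b-1)y_1^p\le B$ and $by_2^p\le B$. By convexity,

$$y'^p\le B\Big(\frac\lambda{b-1}+\frac{1-\lambda}b\Big),\qquad\text{that is,}\qquad\Big(b-\frac{\lambda b}{b-1+\lambda}\Big)y'^p\le B.$$

Since $b\ge1+\sigma$, the last fraction is at most $\theta$. As $y'\le m_{t+1}$, (8) follows.

The value found in an entry is either zero or the value left at its previous visit. Summing (8) therefore gives

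$$\rho\sum_{t=1}^TU_t(Z_t)^p\le\rho\sum_{t<T}U_{t+1}(Z_t)^p\le\theta\sum_{t=1}^Tm_t^p+(g-\gamma)^{-p}\sum_{t<T}f_t^p.$$

Finally, $m_t^p\le\rho\,(U_t(Z_t)^p+\xi_t)$, because every action has conditional probability at least $\beta$. Combining these inequalities and dividing by $1-\theta$ completes the proof. □

**Lemma 3:** Suppose $f_t\le\Gamma_t$, where the $\Gamma_t$ are $\mathcal F_{t+1}$-measurable and identically distributed, with $E\Gamma_0^p<\infty$. Then with probability one

$$\limsup_T\frac1T\sum_{t=1}^Tm_t^p\le C_1\limsup_T\frac1T\sum_{t<T}f_t^p.$$

**Proof:** Let $\tilde f_t=f_t\mathbf 1\{\Gamma_t^p\le t+1\}$, with corresponding maxima $\tilde m_t$. Since $(\gamma u+f)^2\le\gamma u^2+f^2/(1-\gamma)$, convexity and induction give

$$U_t[\tilde f]^2\le U_t[\tilde f^2/(1-\gamma)].$$

Apply Lemma 2 to the right side and take expectations. All its terms are bounded for fixed $T$, so

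$$\sum_{t=1}^TE\tilde m_t^{2p}\le C\sum_{t<T}E\tilde f_t^{2p}.$$

Multiplying by $T^{-3}$ and summing over $T$ yields

$$\sum_{t\ge1}\frac{E\tilde m_t^{2p}}{t^2}\le3C\sum_{j\ge1}\frac{E[\Gamma_0^{2p};\,\Gamma_0^p\le j]}{j^2}\le6C\,E\Gamma_0^p.$$

By the Borel–Cantelli lemma, $f_t=\tilde f_t$ for all but finitely many $t$. Hence $K=\sup_t(f_t-\tilde f_t)/(1-\gamma)$ is finite, and induction gives $U_t[f]\le U_t[\tilde f]+K$. Thus $\sum m_t^{2p}/t^2<\infty$ with probability one.

Stop the series $\sum\xi_t/t$ just before this predictable sum exceeds a given level. The stopped series is an $L^2$-bounded martingale. Letting the level grow shows that $\sum\xi_t/t$ converges with probability one. Kronecker's lemma gives $T^{-1}\sum_{t\le T}\xi_t\to0$, and Lemma 2 completes the proof. □

### A.3 Proof of Theorem 2

Let $\delta_t=R_t+\gamma\bar V(X_{t+1})-\bar Q(Z_t)$. This sequence is stationary, lies in $L^p$, and satisfies $E[\delta_t\mid Z_t]=0$. Fix $\epsilon>0$.

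*Truncation.* For a finite set $F$ of pairs, let $Q^\circ$ equal $\bar Q$ on $F$ and $Q_0$ elsewhere. Define $V^\circ$ and $\delta^\circ_t$ from $Q^\circ$ in the same way as $\bar V$ and $\delta_t$ from $\bar Q$. Put

$$d_t=\mathbf 1\{Z_t\in F\}\Big(\delta_t\mathbf 1\{|\delta_t|\le K\}-E\big[\delta_t\mathbf 1\{|\delta_t|\le K\}\mid Z_t\big]\Big).$$

By (3) and dominated convergence, we can choose $F$ and a constant $K$ so that

$$\|\delta_0^\circ-d_0\|_p\le\epsilon,\qquad\big\|\max_a|Q^\circ-\bar Q|(X_0,a)\big\|_p\le\epsilon.$$

*Smoothing.* Let $\bar d_t$ be $1/\ell$ times the sum of $d$ over the latest $\ell$ visits to $Z_t$, including the current one. Missing terms count as zero.

We use the fact that the transformation induced by an ergodic system on a set of positive measure is ergodic and preserves the conditional measure (Kakutani, 1943). So, given $Z_0=z$, the values of $d$ at successive visits to $z$ form a bounded, stationary, ergodic sequence $d^z_1,d^z_2,\dots$ of mean zero. By stationarity, its probability-one properties also hold for the visits to $z$ without this conditioning. Birkhoff's theorem gives

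$$\frac1T\sum_{t<T}|\bar d_t|^p\to\sum_{z\in F}\mu(z)\,E\Big|\frac{d_1^z+\dots+d_\ell^z}\ell\Big|^p.$$

The right side tends to zero as $\ell\to\infty$. Fix $\ell$ so that it is at most $\epsilon^p$.

Define a table $W_t$ by $W_0=Q_0-Q^\circ$ and

$$W_{t+1}(Z_t)=(1-\alpha_n)W_t(Z_t)+\alpha_n(d_t-\bar d_t).$$

It vanishes outside $F$ and is bounded by a deterministic constant. Along the visits to any one pair, the partial sums of $d_t-\bar d_t$ are bounded by $2K\ell$. Lemma 1 therefore gives $\|W_t\|_\infty\to0$.

*Part (a).* The table $D_t=Q_t-Q^\circ-W_t$ starts at zero and satisfies

$$D_{t+1}(Z_t)=(1-\alpha_n)D_t(Z_t)+\alpha_n\big[\gamma(V_t-V^\circ)(X_{t+1})+\delta_t^\circ-d_t+\bar d_t\big].$$

By induction, $|D_t|\le U_t[f]$ with

$$f_t=|\delta_t^\circ-d_t|+|\bar d_t|+\gamma\|W_t\|_\infty.$$

Lemma 3 applies with $\Gamma_t$ equal to $|\delta_t^\circ-d_t|$ plus a constant. It gives $\limsup T^{-1}\sum m_t^p\le C_1(2\epsilon)^p$. Now

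$$|Q_t-\bar Q|\le U_t[f]+\|W_t\|_\infty+|Q^\circ-\bar Q|.$$

Minkowski's inequality and Birkhoff's theorem bound the limit superior in (a) by $(2C_1^{1/p}+1)^p\epsilon^p$. Letting $\epsilon\to0$ along a sequence proves (a). Since $u_t\le m_{t+1}/\gamma$, the same argument gives

$$\frac1T\sum_{t<T}|V_t(X_{t+1})-\bar V(X_{t+1})|^p\to0.\tag{9}$$

*Part (b).* Fix $z$. Along the visits to $z$, the error $Q_t(z)-\bar Q(z)$ follows the recursion of Lemma 1 with inputs $\delta_t+\gamma(V_t-\bar V)(X_{t+1})$. The $n$th visit occurs at time $(1+o(1))n/\mu(z)$. By Birkhoff's theorem and (9), the first $n$ inputs sum to $o(n)$. Lemma 1 gives convergence at $z$, and there are only countably many pairs. □

## B Divergence above the threshold

Let $a^*$ be an action of probability $\beta$. All payoffs below are nonnegative, so all table entries are too. Constants $C$ may change from line to line but do not depend on $k$, $M$ or $T$.

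### B.1 An entry that amplifies

Run (4) with $g=\gamma$, and let $N$ be the first index with $\kappa_N<0$. There are a set $L\subset\{2,\dots,N\}$ and nonnegative numbers $y_0=0,y_1,\dots,y_N$ and $w_n$, for $n\in\{1,\dots,N\}\setminus L$, such that

$$y_n=\begin{cases}(1-\alpha_n)y_{n-1}+\alpha_n\gamma w_n,&n\notin L,\\(1-\alpha_n+\alpha_n\gamma)y_{n-1},&n\in L,\end{cases}\tag{10}$$

and

$$y_N=1,\qquad\sum_{n\notin L}w_n^p-\sum_{n=1}^N\rho_ny_n^p=\kappa_N,\qquad\text{where }\rho_n=\rho-\mathbf 1\{n\in L\}.$$

To see this, build such a sequence for each length $n\le N$ in turn, starting from $w_1=1/(\alpha_1\gamma)$. If $\kappa_n=\kappa_n'$, scale the previous sequence by the minimizing $y$ in (4) and append the minimizing $w$. Otherwise scale it by $(1-\alpha_n+\alpha_n\gamma)^{-1}$ and put $n$ in $L$.

Rescale so that $\sum w_n^p=1$. Then $G=\sum\rho_ny_n^p>1$. Put $Y=\max_ny_n$.

### B.2 Layers of entries

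Fix $k\ge1$. A *type* of level $j\in\{1,\dots,k\}$ is a list

$$\tau=(i_1,\dots,i_{j-1};\,n_{j+1},\dots,n_k)$$

of numbers in $\{1,\dots,N\}$, with every $n_l\notin L$. Its *height* and *flow* are

$$H_\tau=\prod_{l<j}y_{i_l}\prod_{l>j}w_{n_l},\qquad\phi_\tau=\prod_{l<j}\rho_{i_l}.$$

The sum of $\phi_\tau H_\tau^p$ over level $j$ is $G^{j-1}$. For $0\le i\le N$, give the pair $(\tau,i)$ the *weight* $\rho_i\phi_\tau$.

At level $k$, the sum of $\rho_i\phi_\tau(H_\tau y_i)^p$ is $G^k$, and $H_\tau y_i$ takes at most $(k+1)^N$ positive values. So there is a $\Delta\ge C^{-k}$ such that the level-$k$ pairs with $H_\tau y_i=2\Delta$ have total weight

$$r\ge G^k(2\Delta)^{-p}(k+1)^{-N}.\tag{11}$$

Call these pairs *good*. Say that a type is *kept* if $H_\tau Y\ge\Delta$. The kept types have total flow at most $(Y/\Delta)^p\sum_jG^{j-1}\le CG^k\Delta^{-p}$.

For $\tau$ of level $j\ge2$ and $n\in\{1,\dots,N\}\setminus L$, the *child* of $(\tau,n)$ is the pair $(\tau',i)$ with $\tau'=(i_1,\dots,i_{j-2};n,n_{j+1},\dots,n_k)$ and $i=i_{j-1}$. This map is one-to-one, and

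$$H_{\tau'}y_i=H_\tau w_n,\qquad\rho_i\phi_{\tau'}=\phi_\tau.\tag{12}$$

A pair $(\tau,i)$, with $\tau$ kept and $0\le i\le N$, is a *root* unless it is the child of a pair of kept type. Good pairs are roots. The total weight $\Omega$ of the roots therefore satisfies

$$r\le\Omega\le CG^k\Delta^{-p}.\tag{13}$$

*Passes.* Put $\Lambda=G^{k/(2p)}$. A *cell* is an observation to which the hidden state assigns a kept type and a *stage* in $\{0,\dots,N+1\}$. To *call* $(\tau,i)$ is to move to a cell of type $\tau$ and stage $i$. If $i=0$, a previously unused observation serves as the cell. Suppose for now that cells of the other stages are always available.

A *pass* begins by drawing a root with probability proportional to its weight. For one step the environment shows the observation $o$ if the root is good, and another fixed observation $o'$ otherwise. It then calls the root.

At a cell of type $\tau$ and stage $n-1$, any action other than $a^*$ ends the pass. Action $a^*$ advances the stage to $n$, and the first applicable rule below is followed.

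1. If $n=N+1$, the pass ends.
2. If $n\in L$, the environment stays at the same cell.
3. If $\tau$ has level 1, the payoff is $\gamma(\Lambda/\Delta)H_\tau w_n$ and the pass ends.
4. If the child of $(\tau,n)$ has a kept type, it is called. Otherwise the pass ends.

All other payoffs are zero. A pass lasts at most $1+k(N+1)$ steps and touches at most one cell of each type.

*Values.* Passes preserve the following property of every cell $x$ of type $\tau$ and stage $i\le N$:

$$Q_t(x,a^*)\ge(\Lambda/\Delta)(H_\tau y_i-\Delta).\tag{14}$$

For a cell that began at stage 0, the advance to stage $n$ uses the rate $\alpha_n$. Under rule 2 the target of the update is at least $\gamma Q_t(x,a^*)$. Under rules 3 and 4 it is at least $\gamma(\Lambda/\Delta)(H_\tau w_n-\Delta)$. For a kept child this follows from (12) and (14). For any other child it holds because $H_\tau w_n<\Delta$. Equation 10 now gives (14) at stage $n$.

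In particular, a pass with a good root moves from $o$ to a cell whose value is at least $\Lambda$.

*Balance.* In one pass, the expected number of calls to a pair $(\tau,i)$ of kept type is $\rho_i\phi_\tau/\Omega$. The expected number of advances of type $\tau$ into each stage $1,\dots,N+1$ is $\phi_\tau/\Omega$.

We prove both claims by downward induction on the level. The first holds for roots by construction. For other pairs it follows from (12) and the second claim one level up. The second then follows by induction on the stage. A step at stage $i$ arises from a call or from rule 2, so the expected number of advances into stage $i+1$ is

$$\beta\big(\rho_i+\mathbf 1\{i\in L\}\big)\phi_\tau/\Omega=\phi_\tau/\Omega.$$

Together with (11) and (13), this gives three properties of a pass.

- For $1\le i\le N$, the number of cells of type $\tau$ and stage $i$ changes by at most one, and the change has mean zero.
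- The root is good with probability $r/\Omega\ge1/(C(k+1)^N)$.
- The expected sum of $p$th powers of payoffs is at most $(\Lambda/\Delta)^p/\Omega\le2^p(k+1)^NG^{-k/2}$.

### B.3 One episode

An *episode* consists of a preparation followed by $M$ passes. Put $B=\lceil M^{2/3}\rceil$. The preparation shows $\lceil2\rho kN^kB\rceil$ new observations, for one step each, with payoff

$$\frac{(\Lambda/\Delta)\,Y\max_\tau H_\tau}{\alpha_1(1-\alpha_2)^N}\le C^k.$$

From the observations at which $a^*$ was taken, it assigns $B$ cells to each pair $(\tau,i)$ with $\tau$ kept and $1\le i\le N$. There are at most $kN^k$ such pairs. These cells satisfy (14) through stage $N$, since each of their at most $N$ further updates retains at least a fraction $1-\alpha_2$ of the value.

The episode stops at once if there is a shortage of cells, either in the preparation or at a later call. By Chebyshev's inequality, a shortage in the preparation has probability at most $C/B$. Until a shortage occurs, the passes agree with independent, identically distributed passes that have unlimited supplies. By balance and Kolmogorov's maximal inequality, a later shortage has probability at most $kN^kM/B^2\le kN^kM^{-1/3}$.

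Since $\sum\alpha_n=\infty$, infinitely many $T$ satisfy $\alpha_T\ge1/(T\log^2T)$. For such $T$ take

$$k=\lfloor\epsilon\log T\rfloor,\qquad M=\lfloor T/\log^2T\rfloor.$$

Choose the fixed $\epsilon>0$ so small that $kN^k$ and each factor $C^k$ below are at most $T^{1/4}$. Then $\Lambda$ grows as a positive power of $T$. The length of the episode is at most

$$C^kM^{2/3}+M\big(1+k(N+1)\big)=o(T),$$

and its expected sum of $p$th powers of payoffs is at most

$$C^kM^{2/3}+2^pM(k+1)^NG^{-k/2}=o(T).$$

Call the episode *successful* if it has no shortage and at least $J=T/(\log T)^{N+3}$ good roots. The bounds above and Chebyshev's inequality show that success has probability $1-o(1)$.

Suppose the episode starts with its cells unvisited, is successful, and ends by time $T$. Every visit to $o$ during the episode has target at least $\gamma\Lambda$ and learning rate at least $\alpha_T$. There are at most $1/\beta$ actions, so one of them is taken at $o$ at least $\beta J$ times. At the end of the episode, therefore,

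$$V_t(o)\ge\gamma\Lambda\big(1-e^{-\beta J\alpha_T}\big)\ge\frac{\Lambda}{C(\log T)^{N+5}}.\tag{15}$$

Counting the visits to good roots also gives

$$\frac1T\sum_{t<T}V_t(X_t)\ge\frac\Lambda{(\log T)^{N+3}}.\tag{16}$$

Both lower bounds tend to infinity with $T$.

### B.4 Proof of Theorem 3

Choose episodes with scales $T_i\ge4^i$, $i\ge1$, whose lengths and expected sums of $p$th powers of payoffs are at most $4^{-i}T_i$, and whose failure probabilities are at most $4^{-i}$. Give them disjoint observation sets, apart from $o$ and $o'$.

The hidden states are a home state and the finitely many possible partial histories of each episode. The home state shows $o$ and pays zero. It starts episode $i$ with probability $2^{i-1}/T_i$, and otherwise returns to itself. Every episode ends by returning home.

The starting probabilities sum to at most $1/2$. A cycle from home to home has finite expected length and a finite expected sum of $p$th powers of payoffs. The chain is thus irreducible, aperiodic and positive recurrent, and its stationary version satisfies Assumption 1.

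The number of cycles up to the first choice of episode $i$ has mean $2^{1-i}T_i$. It exceeds $T_i/i$ with probability at most $i2^{1-i}$. By the strong law of large numbers, there is a finite random $K$ such that, for all $j$, the first $j$ cycles end by time $Kj$. The initial segment before the first visit home touches only one episode.

The Borel–Cantelli lemma now shows that, with probability one, for all large $i$ the first run of episode $i$ starts with unvisited cells, is successful, and ends by time $T_i$. Equations 15 and 16 give the theorem. □

## C Evaluating the threshold

We complete the proof of Fact 3. In *case 1*, where $\alpha_n=1/n$, put $c=1$ and $d=2/3$. In *case 2*, the other schedules of Fact 3, put $d=1$. Let

$$h=\frac{cp}{cp-1},\qquad\eta=h-1,\qquad g=\frac{\beta^{1/p}}h,\qquad B_n=\frac h{\alpha_n}+(p-1)\eta+d.$$

We show by induction that $\kappa_n\ge\rho(B_n-1)$, which makes $g$ safe. Write $D=h/\alpha_n$, $B=B_n$ and $K=D-h$. Note that $h/c=p\eta$ and $B=K+d+1+p\eta$.

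*The first step.* We need $D^p\ge B$. In case 1, $D=h=1+1/(p-1)\in(1,2]$ and $B=h+5/3$. The inequality $\log(1+u)\ge2u/(2+u)$ gives $h^p\ge e\sqrt h$. On $[1,2]$ we have $e\sqrt h-h\ge e-1>5/3$. In case 2, $D\ge\max(2,h)$, so

$$D^p\ge D+(p-1)D(D-1)\ge D+(p-1)\eta+1.$$

Now let $n\ge2$. In both cases $D\ge2$ and $K\ge c$. Since $B_{n-1}\ge B-p\eta$, the induction hypothesis gives $\kappa_{n-1}\ge\rho(K+d)$.

*The bound on $\kappa_n'$.* For $y,w$ as in (4), put $v=hgw=h+K(1-y)$, so that $w^p=\rho v^p$. With $\psi(x)=x^p-1-p(x-1)\ge0$, it suffices to show that

$$v^p+(K+d)y^p-B=\psi(v)+K\psi(y)+d(y^p-1)\ge0.$$

This is clear for $y\ge1$. For $y<1$, using $p\ge2$ and $(p-1)\eta\ge1/(2c)$,

$$\psi(v)\ge\tfrac12p(p-1)\big(\eta+K(1-y)\big)^2\ge2p(p-1)\eta K(1-y)\ge p(1-y)\ge d(1-y^p).$$

*The bound on $\kappa_n''$.* With $r=\beta^{1/p}$, it suffices to show that

$$(B-r^p)\Big(\frac{K+r}D\Big)^p\le B-1-p\eta.$$

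The left side increases with $r\in(0,1]$, because $B-r^p\ge K+1\ge r^{p-1}(K+r)$. So we may take $r=1$, where $(K+1)/D=1-\eta/D$. Since $1-(1-x)^p\ge px(1-(p-1)x/2)$ on $[0,1]$, it is enough that

$$(B-1)\Big(1-\frac{(p-1)\eta}{2D}\Big)\ge D.$$

In case 1 the left side is $D+1/6-1/(3D)\ge D$. In case 2, put $b=(p-1)\eta\le h/c\le D$. The left side is then $D+b/2-b^2/(2D)\ge D$. □

## References

Ayesta, U., Foss, S., Jonckheere, M., & Puricelli, V. (2025). On the instability of local learning algorithms: Q-learning can fail in infinite state spaces. arXiv:2510.25572.

Cartlidge, J. M. (1978). *Weighted Mean Matrices as Operators on $\ell^p$.* PhD thesis, Indiana University.

Chandak, S., Shah, P., Borkar, V. S., & Dodhia, P. (2024). Reinforcement learning in non-Markovian environments. *Systems & Control Letters, 185.*

Elliott, E. B. (1926). A simple exposition of some recently proved facts as to convergency. *Journal of the London Mathematical Society, 1,* 93–96.

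Haque, S. U. & Maguluri, S. T. (2024). Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704.

Jaakkola, T., Jordan, M. I., & Singh, S. P. (1994). On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation, 6,* 1185–1201.

Kakutani, S. (1943). Induced measure preserving transformations. *Proceedings of the Imperial Academy, Tokyo, 19,* 635–641.

Kara, A. D. (2026). Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151.

Kara, A. D. & Yüksel, S. (2023). Convergence of finite memory Q learning for POMDPs and near optimality of learned policies under filter stability. *Mathematics of Operations Research, 48.*

Kara, A. D. & Yüksel, S. (2024). Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123.

Majeed, S. J. & Hutter, M. (2018). On Q-learning convergence for non-Markov decision processes. In *Proceedings of IJCAI.*

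Peng, Y. (2026). Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.

Singh, S. P., Jaakkola, T., & Jordan, M. I. (1994). Learning without state-estimation in partially observable Markovian decision processes. In *Proceedings of the Eleventh International Conference on Machine Learning.*

Sinha, A., Geist, M., & Mahajan, A. (2024). Periodic agent-state based Q-learning for POMDPs. In *Advances in Neural Information Processing Systems 37.*

Szepesvári, C. (1997). The asymptotic convergence-rate of Q-learning. In *Advances in Neural Information Processing Systems 10.*
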